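\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPT}{\mathrm{OPT}_k}
\newcommand{\TD}{\mathrm{TD}}
\begin{document}

\title{Measurement Cost of Learning Gaussian Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many scalar measurements are needed to learn an $N$-node Gaussian tree when each sample is seen only through $k$ adaptively chosen linear combinations. Edge weights are assumed bounded away from $0$ and $\pm1$. The answer is given tree by tree, up to polylogarithmic factors, by the maximum over node partitions of $\sum_S|S|^2/(k+\lambda_2(S)+\dots+\lambda_{k+1}(S))$, where $\lambda_j(S)$ are the covariance eigenvalues of the part $S$. One learner attains this cost without knowing the tree. If no node carries more than $k\,\mathrm{polylog}\,N$ leaves or more than $N/4$ leaves, no learner does better, even one told the unlabelled tree and close approximations of its weights. Chains cost about $N^2/k$, so the advantage of linear transformation in testing two trees is reversed in learning. Complete $q$-ary trees with weight $w$ have a phase transition at the Kesten--Stigum threshold $qw^2=1$.
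\end{abstract}

\section{Introduction}

Gaussian trees are among the simplest graphical models to learn. When all $N$ variables of every sample are observed, the Chow--Liu algorithm \cite{CL} recovers a tree with moderate edge weights from $O(\ln N)$ samples, and its error exponent is analysed in \cite{TAW}. Much less is known when only a few numbers can be recorded from each sample.

Li, Wei, Wang and Yuan \cite{Li16} studied this constraint by passing each sample through a linear transformation (LT). For two trees related by one grafting operation, they showed that one generalized eigenvalue determines the Chernoff information. They also showed that a well-chosen scalar keeps at least half of it, so that LT is more efficient per measurement than full observation. They posed the design problem for many trees and solved it for such a pair. Their sequel \cite{Li17} allows any output dimension, again for two hypotheses; see also \cite{XL}. In these solutions the best transformation is computed from the trees under test. A learner has to pay for finding out where to measure.

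Several lines of work address parts of that problem. Active selection of coordinates is studied in \cite{DSBP,Das}, with minimax lower bounds in \cite{SC} that put no limit on the number of coordinates per sample. For covariance estimation, $k$-dimensional random projections shrink the effective sample size by $k^2/N^2$ \cite{AKS}, and a quadratic lower bound for estimating a leading eigenvector from two adaptive measurements appears in \cite{SAR}. The closest work is \cite{LTVZ}, which recovers bounded-degree trees from $N\,\mathrm{polylog}\,N$ exact covariance queries; see also \cite{DLZ,BCLZ}. Its noisy version asks for an accuracy exponentially small in the diameter. To our knowledge, the optimal number of measurements for a given tree has not been determined, even when only pairs of coordinates are observed.

In this paper we determine it, up to polylogarithmic factors, for every output dimension $k$ and for arbitrary adaptive LT. Our results are as follows. We define a spectral parameter $\Phi_k$ and give one learner whose cost on every tree is about $\Phi_k$ or less. For $k\ge2$ this learner only reads coordinates. We then prove a matching converse for trees without large bunches of sibling leaves. It holds for learners that know the shape of the tree and close approximations of its weights. As applications, we show that LT loses a factor of about $N/k$ on chains, and we find the exact cost exponent of complete $q$-ary trees. This exponent changes at the Kesten--Stigum threshold \cite{KS}. That threshold is familiar from trees with hidden nodes \cite{Mos}, whereas here every node can be observed.

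Some ideas in the proofs have earlier sources. Summing many binary tests against one sensing budget follows \cite{ACD}. Exchanging labels to obtain instance-wise bounds is used for bandits in \cite{SJR}. Our chain rule is a relative of the Hellinger inequality of \cite{Jay}. Splitting a tree at nodes found by sampling appears in \cite{LTVZ}, and relying only on short distances is standard in phylogenetics \cite{ESSW}.

Section~\ref{model} sets up the model. Section~\ref{props} defines $\Phi_k$ and states the propositions behind both bounds. Section~\ref{main} gives the main theorems and compares LT with full observation. Section~\ref{concl} concludes, and the appendices contain the proofs.

\section{System Model}\label{model}

A normalized Gaussian tree $\G=(V,E,W)$ on $V=\{1,\dots,N\}$, $N\ge3$, describes a vector $\x\sim N(\mathbf 0,\Sigma)$ in which $\sigma_{uv}$ is the product of the weights on the path from $u$ to $v$. We assume that $a\le|w_e|\le b$ for fixed $0<a\le b<1$. Constants $c,C>0$ depend only on $a,b$ and may change between lines. We write $L=\ln N$. The distance $d(u,v)=-\ln|\sigma_{uv}|$ adds along paths, and edge lengths lie between $\ell_0=\ln(1/b)$ and $\ell_1=\ln(1/a)$. Let $\Delta$ be the largest number of leaves adjacent to one node.

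Every node counts as its own ancestor and descendant. With the tree rooted at $o$,
\begin{align}
x_v=\sigma_{ov}x_o+\sum_{u\ne o,\ u\text{ ancestor of }v}\sigma_{uv}s_uz_u. \label{innov}
\end{align}
Here $x_o$ and the $z_u$ are independent standard Gaussians, and $s_u=\sqrt{1-w_e^2}$ for the edge $e$ above $u$.

Fix $1\le k\le N$. In slot $t$, a \emph{learner} chooses a $k\times N$ matrix $\A_t$ from its past observations and private randomness. It then sees $\y_t=\A_t\x_t$, where $\x_t$ is a fresh sample. We may assume that $\A_t$ has rank $k$, since enlarging its row space only adds information. At a stopping time $T$ the learner outputs an edge set. As in \cite{Li16}, we count real measurements, so the \emph{cost} is $k\,\mathbb E[T]$.

For a family $\mathcal F$ of trees, $\OPT(\mathcal F)$ is the infimum of the worst-case cost on $\mathcal F$, over learners that are correct with probability at least $2/3$ on each member. Two families describe the difficulty of a single tree:
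\begin{itemize}
\item $[\G]$ consists of all relabellings of $\G$.
\item $\mathcal N(\G)$ consists of all relabellings of the trees obtained by multiplying each weight of $\G$ by a factor in $[e^{-1/L},1]$.
\end{itemize}

Eigenvalues are listed in decreasing order and padded with zeros. For $X\succeq0$, let $\|X\|_{(k)}=\lambda_1(X)+\dots+\lambda_k(X)$. This function is convex, and $\nu(F)=\|FF^*\|_{(k)}^{1/2}$ is a unitarily invariant norm \cite{Bha}.

\section{Propositions to bound the measurement cost}\label{props}

\subsection{The spectral parameter $\Phi_k$}

For $S\subseteq V$, let $\Sigma_S$ be the covariance matrix of $\x_S$. Define
\begin{align}
\Lambda_k(S)=\sum_{j=2}^{k+1}\lambda_j(\Sigma_S),\qquad
\phi(S)=\frac{|S|^2}{k+\Lambda_k(S)},\qquad
\Phi_k(\G)=\max\sum_i\phi(S_i),
\end{align}
where the maximum is over families of disjoint sets $S_i$. Taking $S=V$ and using $\Lambda_k\ge0$ gives
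\begin{align}
N/2\le\Phi_k\le N^2/k. \label{range}
\end{align}
By interlacing, $\Lambda_k$ does not increase on passing to a subset.

The largest eigenvalue is left out because a factor shared by all nodes of $S$ does not help to tell them apart. Leaving it out is equivalent to conditioning on one node. Let $\Sigma_S^o$ be $\Sigma_{S\setminus\{o\}}$ with all entries between different branches at $o$ set to zero.

\begin{prop}\label{centre}
For all $S$ and $o$, we have $\Lambda_k(S)\le\|\Cov(\x_S|x_o)\|_{(k)}\le\|\Sigma_S^o\|_{(k)}$. Every $S$ has a \emph{centre} $o\in V$ for which $\|\Sigma_S^o\|_{(k)}\le2\Lambda_k(S)/(1-b)$.
\end{prop}

\begin{prop}\label{stable}
Every $\G'\in\mathcal N(\G)$ satisfies $\Phi_k(\G')\le CL^2\Phi_k(\G)$.
\end{prop}

\subsection{Exchanging two nodes}

Checking a suspected edge is cheap, while finding an edge is expensive. A converse must avoid giving the learner credit for the first when it needs the second. The next proposition allows this, because it lets us average two parts of the information under different hypotheses. Let $\TD(p,p')=\int(p-p')^2/(p+p')$ be the triangular discrimination.

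\begin{prop}\label{chain}
Let $p_{\A},p'_{\A}$ be the densities of $\A\x$ under two models. Suppose that $\TD(p_{\A},p'_{\A})\le f(\A)+f'(\A)$ for all $\A$, where $f,f'\ge0$. For any learner, let $\mathcal E$ be the event that it stops with a given output. Then
\begin{align}
\big(\mathbb P(\mathcal E)-\mathbb P'(\mathcal E)\big)^2\le2\,\mathbb E\sum_{t\le T}f(\A_t)+2\,\mathbb E'\sum_{t\le T}f'(\A_t).
\end{align}
\end{prop}

The information about an exchange of two nodes splits in exactly this way. Let $g$ be a linear function of $\x$. We call $(S,g)$ \emph{balanced} if the variables $\xi_v=x_v-g$, $v\in S$, have equal variances. For $\A$ with columns $\mathbf a_v$, put $M=\A\Sigma\A^T$ and
\begin{align}
\alpha_v=|M^{-1/2}\mathbf a_v|^2,\qquad
\gamma_v=|M^{-1/2}\Cov(\A\x,\xi_v)|^2,\qquad
f_{uv}(\A)=\alpha_u\gamma_v+\alpha_v\gamma_u.
\end{align}

\begin{prop}\label{swap}
Let $(S,g)$ be balanced and $u,v\in S$. Let $\A'$ be $\A$ with columns $u,v$ exchanged, and $M'=\A'\Sigma\A'^T$. Let $\mu_j$ be the generalized eigenvalues of $(M'-M,\,M'+M)$. Then
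\begin{align}
\TD\big(N(\mathbf 0,M),N(\mathbf 0,M')\big)\le4\sum_j\mu_j^2\le64\big(f_{uv}(\A)+f_{uv}(\A')\big). \label{split}
\end{align}
Moreover,
\begin{align}
\sum_{v:\deg v\le2}\alpha_v\le Ck,\qquad\sum_{v\in S}\gamma_v\le\|\Cov(\xi_S)\|_{(k)}. \label{budget}
\end{align}
\end{prop}

Combining the last two propositions gives a general lower bound.

\begin{prop}\label{family}
Let $(S_i,g_i)$ be balanced, where the $S_i$ are disjoint sets of nodes of degree at most two. Let $\Gamma_i>0$ satisfy $\Gamma_i\ge\|\Cov(\xi_{S_i})\|_{(k)}$. Then
\begin{align}
\OPT([\G])\ge c\sum_i\frac{|S_i|(|S_i|-\Delta)}{\Gamma_i},
\end{align}
where $c$ depends only on $b$.
\end{prop}

\subsection{Locating nodes from landmarks}\label{tools}

Our learner works on a \emph{current tree} $H$ with node set $V_H\subseteq V$. It obtains $H$ from $\G$ by deleting leaves and suppressing nodes of degree two, which are the reductions of \cite{Li16}. It does so only at nodes whose edges it knows. Thus $\x_{V_H}$ is a Gaussian tree on $H$ with the same distance $d$. Every edge of $H$ has length at least $\ell_0$, and every unknown edge has length at most $\ell_1$.

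\emph{Probes.} A probe of $U$ against $U'$ at radius $r$ returns, for all $u\in U$ and $v\in U'$, an estimate with
\begin{align}
\big|\hat d(u,v)-\min\{d(u,v),r+10\ell_1\}\big|\le\epsilon:=\ell_0/10. \label{acc}
\end{align}
It suffices to estimate $\sigma_{uv}$ within $\epsilon e^{-r-10\ell_1}$ and to put $\hat d=-\ln\max\{|\hat\sigma_{uv}|,e^{-r-10\ell_1}\}$. For $k\ge2$, we cut both sets into blocks of $\lfloor k/2\rfloor$ nodes and read each pair of blocks together. For $k=1$, we read $x_u+x_v$, whose variance is $2+2\sigma_{uv}$. Let $C_1\ge1$ be a large constant. By Bernstein's inequality, each estimate fails with probability at most $N^{-C_1}$ at a total cost of
\begin{align}
Ck\lceil|U|/k\rceil\lceil|U'|/k\rceil e^{2r}L. \label{pcost}
\end{align}

\emph{Budgets.} The \emph{scales} of an integer budget $B\ge1$ are the $r\in\{0,\ell_0,2\ell_0,\dots\}$ with $e^{2r}\le B$. Put $m_r=\lceil kBe^{-2r}\rceil$, so that $k\le m_r\le kB$. Suppose that $kB\le n\le N$. Then there are at most $CL$ scales. By (\ref{pcost}), for $s\ge1$,
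\begin{align}
\text{probing $sm_r$ nodes against $2n$ nodes at radius $r$ costs at most }CsLnB. \label{bcost}
\end{align}

\emph{Draws.} A draw at scale $r$ from a set of size $n$ consists of $m_r$ independent uniform elements. A subset is \emph{large} if it has at least $C_1Ln/m_r$ elements. A given large subset is missed with probability at most $N^{-C_1}$. A run is \emph{good} if (\ref{acc}) always holds and every draw meets the large subsets singled out in the proofs. There are at most $2N$ of these per draw, and they are determined before the draw.

The learner uses draws to find landmarks, which are nodes close to many others. When it finds too few, the remaining nodes certify that the effort was within $\Phi_k$. For a rooted $H$, let $D(u,r)$ be the set of descendants $v$ of $u$ with $d(u,v)<r+\ell_0$.

\begin{prop}\label{light}
Root $H$ at $o$, and let $kB\le n\le N$. Suppose that $R\subseteq V_H$ has $n/2<|R|\le n$ and
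\begin{align}
|R\cap D(u,r)|\le2C_1Ln/m_r\quad\text{for all $u\ne o$ and all scales $r$ of $B$}. \label{lightc}
\end{align}
Then $nB\le CL^3\phi(R)$.
\end{prop}

Applied recursively, this lets us learn subtrees of logarithmic depth.

\begin{prop}\label{cells}
Suppose that the learner knows disjoint node sets, called \emph{cells}, each inducing a subtree of $H$. Suppose that it also knows a root in each cell, and an estimate $\hat h(v)$ within $\epsilon$ of the distance $h(v)\le CL$ from each node to its root. In a good run, it finds all edges inside the cells at cost at most $CL^7\Phi_k(\G)$.
\end{prop}

\section{Measurement cost of Gaussian trees}\label{main}

\subsection{A learner for all trees}

\begin{thm}\label{upper}
There is a learner, depending only on $N,k,a,b$, that recovers every $\G$ with probability at least $1-N^{-2}$ at cost at most $CL^9\Phi_k(\G)$. For $k\ge2$ it observes only coordinates of the samples.
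\end{thm}

The learner covers half of the unfinished nodes by shallow subtrees, learns these with Proposition~\ref{cells}, reduces the tree and repeats.

\subsection{The converse}

For $0<\eta\le1$, let $\G_\eta$ be $\G$ with every edge length rounded up to a multiple of $\eta$, keeping the signs of the weights.

\begin{thm}\label{lower}
If $\Delta\le N/4$, then
\begin{align}
\OPT([\G])&\ge\frac{cN^2}{\|\Sigma\|_{(k)}}\ge cN, \label{low1}\\
\OPT([\G_\eta])&\ge\frac{c\,\eta\,\Phi_k(\G)}{L(1+\Delta/k)}. \label{low2}
\end{align}
\end{thm}

Together, the two theorems identify the cost of an individual tree.

\begin{cor}\label{both}
If $\Delta\le N/4$, then
\begin{align}
\frac{c\,\Phi_k(\G)}{L^2(1+\Delta/k)}\le\OPT(\mathcal N(\G))\le CL^{11}\Phi_k(\G).
\end{align}
If all weights have the same magnitude, these bounds also hold for $\OPT([\G])$.
\end{cor}

For the lower bound, take $\eta=1/L$, so that $[\G_\eta]\subseteq\mathcal N(\G)$. For the upper bound, use Proposition~\ref{stable} and Theorem~\ref{upper} with $a/e$ in place of $a$. If all edges have length $\ell$, then $\eta=\ell/\lceil\ell\rceil$ gives $\G_\eta=\G$.

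Neither the dependence on $\Delta$ nor the rounding can be dropped. Take $k=1$. In a star with equal weights, one probe of cost $O(NL)$ finds the hub, although the leaves give $\Phi_1\ge cN^2$. Next, attach paths of length two to a hub, with inner weights evenly spaced in $[0.8,0.9]$ and outer weights $0.5$. The inner nodes give $\Phi_1\ge cN^2$. A learner that knows the weights exactly can estimate all correlations with the hub to accuracy $N^{-1/3}$. This leaves $O(N^{2/3})$ possible neighbours for each leaf, so its cost is $O(N^{5/3}L)$.

\subsection{Comparing LT with full observation}

Full observation costs $O(NL)$. By (\ref{low1}), LT therefore saves at most a logarithmic factor when $\Delta\le N/4$. It can lose much more. The next result also bounds the value of the max--min design problem of \cite{Li16}.

\begin{cor}\label{path}
If $\G$ is a chain with $N\ge8$, then $\OPT([\G])\ge cN^2/k$. If also $k\le cN$, then for every $k\times N$ matrix $\A$ there are two relabellings with different edge sets whose laws of $\A\x$ have Chernoff information at most $Ck^2/N^2$.
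\end{cor}

Two different chains with a common weight differ by a constant in some covariance entry. Under full observation their Chernoff information is thus at least a constant. The normalized Chernoff information of this family is at least $c/N$ for full observation, and at most $Ck/N^2$ for LT. The ordering that \cite{Li16} found for two trees is reversed.

Long-range correlation reduces the loss. We write $\tilde\Theta$ for equality up to powers of $L$.

\begin{cor}\label{qary}
Fix $q\ge2$ and $0<w<1$, and let $\G$ be a complete $q$-ary tree of depth at least $3$ with all weights $w$. Uniformly in $1\le k\le N$,
\begin{align}
\OPT([\G])=\tilde\Theta\big(N(N/k)^{\theta}\big),\qquad\theta=\min\Big\{1,\frac{\ln(1/w^2)}{\ln q}\Big\}.
\end{align}
\end{cor}

For $qw^2\le1$, no adaptive LT is substantially better than examining all pairs of nodes. For $qw^2>1$, a polynomial saving in $N/k$ is possible, and the learner of Theorem~\ref{upper} attains the best one.

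\section{Conclusion}\label{concl}

We have shown that the cost of learning a Gaussian tree from $k$ linear measurements per sample is governed by the second to $(k+1)$st eigenvalues of its covariance submatrices. The bounds leave a polylogarithmic gap, which we have not optimized. They assume weights bounded away from $0$ and $\pm1$, and they need not match when a node carries many more than $k$ leaves. It remains open to find the right form of $\Phi_k$ for such trees and for trees with very weak edges.

\appendices

\section{Proof of Proposition~\ref{centre}}

The matrix $\Sigma_S-\Cov(\x_S|x_o)$ is positive semidefinite of rank at most one. Interlacing gives the first inequality.

Let $X,X'$ be linear combinations of variables on the two sides of an edge $uv$. Then $\Cov(X,X')=\Cov(X,x_u)\,w_{uv}\Cov(x_v,X')$, so their correlation is at most $b$ in magnitude. The branches at $o$ are independent given $x_o$. Applying the correlation bound within each branch, with $X'=x_o$, gives
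\begin{align}
(1-b^2)\Sigma_S^o\preceq\Cov(\x_{S\setminus\{o\}}|x_o)\preceq\Sigma_S^o.
\end{align}
This proves the second inequality. It also gives $\lambda_j(\Sigma_S^o)\le\lambda_j(\Sigma_S)/(1-b)$ for all $j$.

If an edge splits $S$ into $S'$ and $S''$, the same correlation bound gives $\Sigma_S\succeq(1-b)(\Sigma_{S'}\oplus\Sigma_{S''})$. Hence at least one side has largest eigenvalue at most $\lambda_2(\Sigma_S)/(1-b)$. Direct the edge away from such a side. Some node $o$ has no outgoing edge, and it satisfies $\lambda_1(\Sigma_S^o)\le\lambda_2(\Sigma_S)/(1-b)$. Adding the bounds for $j=2,\dots,k$ finishes the proof.

\section{Proof of Proposition~\ref{stable}}

We may undo the relabelling. Fix $S$, and root both trees at a centre $o$ of $S$ in $\G'$. Let $F,F'$ be the matrices of coefficients of the $z_u$ in (\ref{innov}), with rows $v\in S$. By Proposition~\ref{centre}, $\Lambda_k(S)\le\nu(F)^2$ and $\nu(F')^2\le C\Lambda'_k(S)$, where primes refer to $\G'$.

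Let $F_j,F_j'$ keep the entries in which $u$ is $j$ edges above $v$. With $U_\omega=\operatorname{diag}(e^{\mathrm i\omega\,\mathrm{depth}(v)})$ on the appropriate index sets,
\begin{align}
F'_j=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ij\omega}U_\omega F'U_\omega^{*}\,d\omega.
\end{align}
Hence $\nu(F'_j)\le\nu(F')$. Each row of $F_j$ or $F'_j$ has at most one nonzero entry, so the singular values are the column norms. Entrywise $|F_j|\le e^{j/L}|F'_j|$, and therefore $\nu(F_j)\le C\nu(F')$ for $j\le L/\ell_0$. The remaining $j$ contribute at most $\sum_{j>L/\ell_0}\sqrt Nb^j\le C$. Thus $k+\Lambda_k(S)\le CL^2(k+\Lambda_k'(S))$ for every $S$, which proves the claim.

\section{Proof of Proposition~\ref{chain}}

Include the private randomness in the history. Consider a history with densities $p,p'$ under the two models, after which the learner chooses $\A$. Write $\beta=p_{\A}$ and $\beta'=p'_{\A}$. Under the density $(p\beta+p'\beta')/(p+p')$, the function $(p\beta-p'\beta')/(p\beta+p'\beta')$ has mean $(p-p')/(p+p')$. Computing its variance in two ways gives
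\begin{align}
\int\frac{(p\beta-p'\beta')^2}{p\beta+p'\beta'}-\frac{(p-p')^2}{p+p'}
=\frac{4p^2p'^2}{(p+p')^2}\int\frac{(\beta-\beta')^2}{p\beta+p'\beta'}.
\end{align}
We have $pp'/(p+p')\le\min(p,p')$ and $p\beta+p'\beta'\ge\min(p,p')(\beta+\beta')$. So the right side is at most
\begin{align}
4\min(p,p')\,\TD(\beta,\beta')\le4p\,f(\A)+4p'f'(\A).
\end{align}
Stopped histories contribute no increment. Integrate over histories and sum over slots. The triangular discrimination of the histories up to any slot $t$ is then at most $4\mathbb E\sum_{s\le T}f(\A_s)+4\mathbb E'\sum_{s\le T}f'(\A_s)$. By Cauchy--Schwarz, it is at least twice their squared total variation distance. Apply this to $\mathcal E\cap\{T\le t\}$ and let $t\to\infty$.

\section{Proof of Proposition~\ref{swap}}

Put $\y=\A\x$, $\y'=\A'\x$, $\mathbf s=\mathbf a_u\xi_u+\mathbf a_v\xi_v$ and $\mathbf s'=\mathbf a_u\xi_v+\mathbf a_v\xi_u$. Then $\y+\mathbf s'=\y'+\mathbf s$, and balance gives $\Cov(\mathbf s)=\Cov(\mathbf s')$. Taking covariances of both sides, we obtain
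\begin{align}
M'-M=Z-Z',\qquad Z=\Cov(\mathbf s',\y)+\Cov(\y,\mathbf s'),
\end{align}
where $Z'$ is the same expression for $\A'$. The matrix $Z$ is a sum of four terms of rank at most one, so
\begin{align}
\|M^{-1/2}ZM^{-1/2}\|_F^2\le4\big(\sqrt{\alpha_u\gamma_v}+\sqrt{\alpha_v\gamma_u}\big)^2\le8f_{uv}(\A).
\end{align}
The same holds for $M',Z',\A'$. Replacing $M$ or $M'$ by the larger matrix $M+M'$ does not increase these norms. Hence $\sum_j\mu_j^2\le16(f_{uv}(\A)+f_{uv}(\A'))$.

Let $p,p'$ be the two Gaussian densities. Simultaneous diagonalization gives
\begin{align}
\int\sqrt{pp'}=\prod_j(1-\mu_j^2)^{1/4}\ge1-\sum_j\mu_j^2. \label{aff}
\end{align}
Since $\TD(p,p')\le2\int(\sqrt p-\sqrt{p'})^2$, this proves (\ref{split}).

The matrix $J=\Sigma^{-1}$ is supported on the diagonal and the edges, and $J_{vv}=1+\sum_{e\ni v}w_e^2/(1-w_e^2)$ \cite[Prop.~1]{Li16}. A tree is bipartite. Changing signs on one side shows that $2\operatorname{diag}J-J\succeq0$, and so $\Sigma\succeq(2\operatorname{diag}J)^{-1}$. It follows that $M\succeq\sum_v\mathbf a_v\mathbf a_v^T/(2J_{vv})$, and hence $\sum_v\alpha_v/(2J_{vv})\le k$. This gives the first bound in (\ref{budget}).

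Finally, $\sum_{v\in S}\gamma_v$ is the trace of $\Cov(\xi_S,\y)M^{-1}\Cov(\y,\xi_S)$. This matrix has rank at most $k$ and is dominated by $\Cov(\xi_S)$, which gives the second bound.

\section{Proof of Proposition~\ref{family}}\label{appfam}

Give node $v$ of $\G$ the label $\pi(v)$. A matrix $\A$ chosen by the learner then acts on $\x$ as the matrix $\A^\pi$ whose column $v$ is column $\pi(v)$ of $\A$. Replacing $\pi$ by $\pi'=\pi\circ(u\,v)$ exchanges columns $u,v$ of $\A^\pi$.

In a tree with $N\ge3$, exchanging two distinct nodes preserves the edge set only if they are leaves with a common neighbour. So at least $|S_i|(|S_i|-\Delta)$ ordered pairs in $S_i$ change the edge set. For such a pair, the learner outputs the tree of $\pi$ with probability at least $2/3$ under $\pi$, and at most $1/3$ under $\pi'$. Propositions~\ref{chain} and~\ref{swap} give
\begin{align}
\frac19\le128\,\mathbb E_\pi\sum_{t\le T}f_{uv}(\A_t^\pi)+128\,\mathbb E_{\pi'}\sum_{t\le T}f_{uv}(\A_t^{\pi'}).
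\end{align}
If $\pi$ is uniform, so is $\pi'$. Writing $\bar{\mathbb E}$ for the expectation with uniform $\pi$, we get $\bar{\mathbb E}\sum_{t\le T}f_{uv}(\A_t^\pi)\ge c$.

On the other hand, (\ref{budget}) shows that every matrix satisfies
\begin{align}
\sum_i\frac1{\Gamma_i}\sum_{u,v\in S_i}f_{uv}\le2\sum_i\sum_{u\in S_i}\alpha_u\le Ck. \label{total}
\end{align}
Sum the preceding lower bound over the pairs, with weights $1/\Gamma_i$. This bounds $k\bar{\mathbb E}[T]$ from below as claimed.

\section{Proof of Proposition~\ref{light}}

Let $F$ be the matrix of coefficients of the $z_u$ in (\ref{innov}) for $H$, with rows $v\in R$. Then $\Lambda_k(R)\le\nu(F)^2$. For $r=0,\ell_0,2\ell_0,\dots$, let $F_r$ keep the entries with $r\le d(u,v)<r+\ell_0$. Each row of $F_r$ has at most one nonzero entry, of magnitude at most $e^{-r}$. In particular, the columns are orthogonal.

If $r$ is a scale, (\ref{lightc}) bounds each squared column norm by $2C_1Ln/(kB)$. Hence $\nu(F_r)^2\le2C_1Ln/B$. For the other $r$ we use $\nu(F_r)\le\sqrt n\,e^{-r}$, and these terms sum to at most $C\sqrt{n/B}$. There are at most $CL$ scales, so $\Lambda_k(R)\le CL^3n/B$. Since $k\le n/B$ and $|R|>n/2$, we obtain $\phi(R)\ge cnB/L^3$.

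\section{Proof of Proposition~\ref{cells}}

\subsection{Layers and tasks}

Divide the non-root nodes into at most $CL$ layers $\{\tau\le\hat h<\tau+\epsilon\}$, $\tau=0,\epsilon,2\epsilon,\dots$, and process them in increasing order. Call the roots and the nodes of earlier layers \emph{old}. The parent of a node in the current layer is old, because $\ell_0>3\epsilon$. By induction, the ancestors of every old node are known.

A node of the current layer has only one old neighbour in its cell, namely its parent. Call the node \emph{new} if this edge is not yet known. The parent of a new node is then within distance $\ell_1$. It is nearer by at least $\ell_0$ than any other old node of the cell. So any probe of a new node against a set containing its parent identifies that parent.

A \emph{task} $(o,S)$ consists of an old node $o$ and a set $S$ of its descendants that contains the parent of each new node in $S$. Each cell starts with one task. Its node $o$ is the root, and its set $S$ consists of the new nodes and the old nodes with $\hat h\ge\tau-2\ell_1$. Every node in a task satisfies
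\begin{align}
\tau-3\ell_1\le h(v)\le\tau+\ell_1. \label{shell}
\end{align}

\subsection{Processing a task}

Let $n=|S|$. If $n\le k$, set the task aside. Otherwise, try $B=1,2,4,\dots$ as follows.
\begin{enumerate}
\item If $kB>n$, probe $S$ against itself at radius $0$. This finds all parents and ends the task, at cost at most $CLnB$.
\item Otherwise, for each scale $r$, draw from $S$ and probe the drawn nodes against $S$ at radius $r$. Their ancestors are now known. The \emph{landmark} of a drawn node is its highest old ancestor $u$ strictly below $o$ with $\hat h(u)\ge\tau-r-5\ell_1$, if there is one.
\item Probe the landmarks of each scale $r$ against $S$ at radius $r$, and find their descendants in $S$. Let $R$ be the set of nodes of $S$ that descend from no landmark.
\item If $|R|>n/2$, double $B$. Otherwise, replace the task by $(o,R)$ and the tasks $(u,S_u)$. Here $u$ ranges over the landmarks with no other landmark above them, and $S_u$ is the set of descendants of $u$ in $S$.
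\end{enumerate}

We first justify step 3. For a landmark $u$ and $v\in S$, (\ref{shell}) gives $h(v)-h(u)\le r+7\ell_1$. If $u$ is an ancestor of $v$, then $d(u,v)=h(v)-h(u)$. If it is not, then $d(u,v)\ge h(v)-h(u)+2\ell_0$. So the test $\hat d(u,v)\le\hat h(v)-\hat h(u)+\ell_0$ decides ancestry. Landmarks are old, so a new node and its parent descend from the same landmarks. Step 4 therefore partitions $S$ into valid tasks.

Next we verify (\ref{lightc}) for $R$, with $H$ rooted at $o$. If $u\ne o$ and $D(u,r)$ meets $S$, then $u$ lies in the cell, strictly below $o$. If $u$ is not old, then $S\cap D(u,r)=\{u\}$ and the bound holds. If $u$ is old and $S\cap D(u,r)$ is large, a good run draws a node $z$ from it at scale $r$. By (\ref{shell}),
\begin{align}
\hat h(u)\ge h(z)-r-\ell_0-\epsilon\ge\tau-r-5\ell_1.
\end{align}
Thus the landmark of $z$ is an ancestor of $u$, and $R\cap D(u,r)$ is empty. Sets that are not large satisfy the bound directly.

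\subsection{The cost}

By (\ref{bcost}), a task with final budget $B$ costs at most $CL^2nB$. If $B>1$, the attempt with $B/2$ left a set $R\subseteq S$ with $|R|>n/2$. Proposition~\ref{light} then bounds the cost by $CL^5\phi(R)$. Tasks in the same generation of the recursion have disjoint sets. By the definition of $\Phi_k$ and (\ref{range}), one generation costs at most $CL^5\Phi_k$.

Passing to a subtask either halves $|S|$ or increases $h(o)$ by at least $\ell_0$. So there are at most $CL$ generations.

The tasks set aside are disjoint. Merge them into at most $N/k+1$ groups of at most $2k$ nodes, and probe each group against itself at radius $0$. This finds their parents at cost $CLN$. One layer therefore costs at most $CL^6\Phi_k$, and all layers cost at most $CL^7\Phi_k$.

\section{Proof of Theorem~\ref{upper}}

We consider a good run first.

\subsection{Paths and skeletons}

The quantity $d(u,z)+d(z,v)-d(u,v)$ is zero if $z$ is on the path from $u$ to $v$, and at least $2\ell_0$ otherwise. Suppose that $u,v$ have been probed against $V_H$ at radius $r$, and that $d(u,v)\le r+8\ell_1$. Then their path consists of the $z$ with $\hat d(u,z)+\hat d(v,z)\le\hat d(u,v)+\ell_0$, ordered by $\hat d(u,z)$. We call this \emph{reading} the path.

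To \emph{connect} a set $Z$ at scale $r$, probe it against $V_H$ at radius $r$. The \emph{ball} of $z\in Z$ is $\{v:\hat d(z,v)\le r+5\ell_1\}$. It is a subtree containing $z$, because a step towards $z$ lowers $d$ by at least $\ell_0>2\epsilon$. Form the intersection graph of the balls. The unions of balls over its components are disjoint subtrees, which we call \emph{clusters}.

For each edge $zz'$ of a spanning forest of the intersection graph, choose a node $v$ in both balls. Probe all chosen nodes against $V_H$ at radius $r$, and read the paths from each $v$ to its $z$ and $z'$. The union of $Z$ and these paths is the \emph{skeleton}. It has at most $CL|Z|$ nodes, and it meets each cluster in a subtree with known edges.

\subsection{One round}

Nodes are either \emph{open} or \emph{closed}, and all edges of $H$ at a closed node are known. Initially $H=\G$ and all nodes are open. The learner records each edge of $\G$ when it is found, and stops when no node is open.

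At the start of a round, repeatedly delete closed leaves and suppress closed nodes of degree two. Let $S$ be the set of open nodes and $n=|S|$. All closed nodes now have degree at least three. A tree has fewer such nodes than leaves, so $|V_H|\le2n$. Try $B=1,2,4,\dots$ as follows.
\begin{enumerate}
\item If $kB>n$, probe $V_H$ against itself at radius $0$, and read the paths of all pairs with $\hat d\le2\ell_1$. This finds all unknown edges at cost at most $CL(k+nB)$. Close all nodes and stop.
\item Otherwise, for each scale $r$, draw from $S$ and connect the drawn nodes, obtaining a skeleton $K_r$. Then connect $K_r$, obtaining clusters and a skeleton $K'_r$. \emph{Mark} every $v$ with $\hat d(u,v)\le r+2\ell_1$ for some $u\in K_r$.
\item Let $R$ be the set of open nodes not marked at any scale. If $|R|>n/2$, erase the marks and double $B$.
\item Otherwise, for each $r$, probe $K'_r$ against $V_H$ at radius $r$. Assign each node of a cluster to the nearest node of $K_r'$ in that cluster. Learn the resulting cells by Proposition~\ref{cells}. Then close all marked nodes and end the round.
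\end{enumerate}

We justify step 4. Within a cluster, $K'_r$ is a subtree at distance at most $r+6\ell_1$ from every node. The nearest node of a subtree is nearer than all its other nodes by at least $\ell_0$. So the probe finds it and supplies $\hat h$. The cells are subtrees, and every edge of a cluster lies in $K_r'$ or in a cell. Thus all edges in the clusters become known. If $v$ is marked by $u$, every unknown edge at $v$ lies in the ball of $u$, since its length is at most $\ell_1$. Hence $v$ may be closed.

We now verify (\ref{lightc}) for $R$. Root $H$ anywhere and list its nodes in depth-first preorder. Suppose that $S\cap D(u,r)$ is large. In a good run, the draw at scale $r$ meets both its first and its last $\lceil C_1Ln/m_r\rceil$ elements. Let $z,z'$ be the first and last drawn nodes of this set, and let $u'$ be their lowest common ancestor. The balls of $z$ and $z'$ both contain $u$, so $K_r$ contains the path between them, including $u'$.

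The descendants of $u'$ form an interval in preorder. So every $v\in D(u,r)$ between $z$ and $z'$ descends from $u'$, which descends from $u$. This gives $d(u',v)<r+\ell_0$, and $v$ is marked. Only nodes before $z$ or after $z'$ can remain, which proves (\ref{lightc}).

\subsection{Cost and error probability}

By Proposition~\ref{light} and (\ref{range}), the final budget of a round satisfies $nB\le CL^3\Phi_k$. We have $|K'_r|\le CL^2m_r$. By (\ref{bcost}), the probes of the round cost at most $CL^4nB+CLk\le CL^7\Phi_k$. Proposition~\ref{cells} is used at most $CL$ times per round. Each round halves $n$, so a good run costs at most $CL^9\Phi_k$.

Until the first failure, there are at most $CN^4$ estimates and large subsets, with $C$ independent of $C_1$. Each fails with conditional probability at most $N^{-C_1}$. For large $C_1$, the run is therefore good with probability at least $1-N^{-2}$.

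Stop the learner if a step cannot be carried out, or if its cost would exceed $CL^9N^2/k$. By (\ref{range}), this does not affect good runs. Other runs add at most $CL^9$ to the expected cost.

\section{Proof of Theorem~\ref{lower}}

At least $N/2$ nodes have degree at most two. Apply Proposition~\ref{family} to this set, with $g=0$ and $\Gamma=\|\Sigma\|_{(k)}\le N$. This gives (\ref{low1}). We prove (\ref{low2}) in three steps.

\subsection{Moving to nodes of small degree}

Root $\G$, and designate a first child for each node that has children. From a node $v$ of degree at least three, step to a child other than the first, and then follow first children to a leaf $\psi(v)$. With their starting nodes removed, these paths are disjoint. So $\psi$ is injective. By (\ref{innov}), $x_{\psi(v)}=\sigma_{v\psi(v)}x_v+\zeta_v$, where the $\zeta_v$ are independent of one another and have variance at most one.

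For a set $S$ of such nodes, it follows that $\Sigma_{\psi(S)}\preceq2Q\Sigma_SQ+2I$, where $Q$ is a diagonal contraction. Hence $\lambda_j(\Sigma_{\psi(S)})\le2\lambda_j(\Sigma_S)+2$, and $\phi(\psi(S))\ge\phi(S)/3$.

Take a family attaining $\Phi_k$. In each set, keep either the nodes of degree at most two or the other nodes, whichever are more numerous. Then keep only the type of set that contributes more, and apply $\psi$ if it is the second type. We obtain disjoint sets $S_i$ of nodes of degree at most two with $\sum_i\phi(S_i)\ge\Phi_k/24$.

\subsection{Rounding}

Fix $S=S_i$, with centre $o$ in $\G$. The weights of $\G_\eta$ are $\rho_ew_e$ with $0<\rho_e\le1$. Give the edges independent random signs with means $\rho_e$. Let $Q$ be the diagonal matrix whose entry at $v$ is the product of the signs on the path from $o$ to $v$. The counterpart of $\Sigma_S^o$ in $\G_\eta$ is then $\mathbb E[Q\Sigma_S^oQ]$. Convexity and Proposition~\ref{centre} give
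\begin{align}
\|\Cov_{\G_\eta}(\x_S|x_o)\|_{(k)}\le\|\Sigma_S^o\|_{(k)}\le C\Lambda_k(S), \label{round}
\end{align}
where $\Lambda_k$ is still computed in $\G$.

\subsection{Balancing}

We now work in $\G_\eta$. Put the nodes $v\in S$ with $|\sigma_{ov}|<N^{-1/2}$ into one class, with $g=0$. Classify the other nodes by the value $\sigma$ of $\sigma_{ov}$, with $g=\sigma x_o$. These values have the form $\pm e^{-j\eta}$, so there are at most $CL/\eta$ classes. Every class is balanced.

For a class $S'$, the matrix $\Cov(\xi_{S'})$ equals $\Cov(\x_{S'}|x_o)$, except that the first class adds a rank-one term of trace at most one. By (\ref{round}), we may take $\Gamma=C(k+\Lambda_k(S))$ for all classes. Cauchy--Schwarz gives $\sum_{S'}|S'|^2\ge c\eta|S|^2/L$. Applying Proposition~\ref{family} to the classes of all the $S_i$, we obtain
\begin{align}
\OPT([\G_\eta])\ge\frac{c\,\eta\,\Phi_k(\G)}{L}-\frac{CN\Delta}{k}.
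\end{align}
By (\ref{low1}) for $\G_\eta$, we have $N\le C\,\OPT([\G_\eta])$. Rearranging proves (\ref{low2}).

\section{Proofs of Corollaries~\ref{path} and~\ref{qary}}

\subsection{Chains}

The absolute row sums of $\Sigma$ are at most $(1+b)/(1-b)$. So $\|\Sigma\|_{(k)}\le Ck$, and (\ref{low1}) gives the first claim.

For the second claim, data processing lets us assume that $\A$ has rank $k$. Use (\ref{total}) with $S=V$ and $g=0$. Average over $\pi$ and over the ordered pairs $u\ne v$, all of which change the edge set. This yields $\pi,u,v$ with $f_{uv}(\A^\pi)+f_{uv}(\A^{\pi'})\le Ck^2/N^2$. By (\ref{split}), $\sum_j\mu_j^2\le Ck^2/N^2$, which is at most $1/2$ when $k\le cN$.

The function $s\mapsto-\ln\int p^sp'^{1-s}$ is concave and nonnegative on $[0,1]$. Its maximum, the Chernoff information, is thus at most twice its value at $1/2$. By (\ref{aff}), it is at most $-\frac12\sum_j\ln(1-\mu_j^2)\le\sum_j\mu_j^2$.

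\subsection{Complete $q$-ary trees}

Constants may now depend on $q$. Since $\Delta=q\le N/4$, Corollary~\ref{both} reduces the claim to an estimate of $\Phi_k$. Let $h$ be the depth, and put $i=\lfloor\log_qk\rfloor\le h$.

For the upper bound, take any $S$ with centre $o$. Discard $o$ and the nodes of depth less than $i$, which are at most $k$ nodes in all. Group the rest by their ancestor at depth $i$ and their branch at $o$. There are at most $k+q$ groups. Within a group, all entries of $\Sigma_S^o$ are at least $w^{2(h-i)}$. The normalized indicators of the $k$ largest groups are orthonormal, so
\begin{align}
\|\Sigma_S^o\|_{(k)}\ge w^{2(h-i)}\,\frac{|S|-k}{q+1}.
\end{align}
Proposition~\ref{centre} gives $\phi(S)\le C|S|w^{-2(h-i)}$. Since $q^{h-i}$ is of order $N/k$, this and (\ref{range}) give $\Phi_k\le CN(N/k)^\theta$.

For the lower bound, let $S$ be the set of leaves. Let $\Pi_j$ be the orthogonal projection onto the vectors that are constant on the leaves of each subtree of height $j$. It has rank $q^{h-j}$. By (\ref{innov}), $\Sigma_S\preceq\sum_{j=0}^h(qw^2)^j\Pi_j$. Since $qw^2\le q^{1-\theta}$,
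\begin{align}
\|\Sigma_S\|_{(k)}\le\sum_{j=0}^hq^{j(1-\theta)}\min\{k,q^{h-j}\}\le(h+1)\,k^\theta N^{1-\theta}.
\end{align}
Hence $\Phi_k\ge\phi(S)\ge cN(N/k)^\theta/L$, which completes the proof.

\end{document}
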